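# Closed-Loop Dispatch of Discrete Energy Resources: The Price of Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how to convert the relaxed setpoints of a feedback optimizer into commands for $N$ distributed energy resources (DERs) with discrete, scalar power levels. Two errors are considered, in units of the largest power step: the accumulated error $E$ of each device, and the instantaneous error $B$ in the power at each node and, on a radial feeder, downstream of each line. We design a randomized dispatcher for loops in which the commands affect later setpoints only through $R$ measurement bits per step, each depending on the last $\tau$ commands. The controller and the plant may be otherwise arbitrary and unknown. For heterogeneous fleets, the dispatcher guarantees $E=O(\log^2(N/\delta))$ at all times. Over every horizon, it guarantees $B=\tau R+O(\log^2(N/\delta))$ outside an expected fraction $\delta$ of the steps. For identical on/off loads that may be locked, we show that the least worst-case $E$ is, up to absolute constants,

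$$\min\Big\{\frac{\tau R\,\Lambda}{B},\ \sqrt{\frac{N\Lambda}{B}}\Big\},\qquad \Lambda=\ln\frac1\delta ,$$

provided that $\delta\le N^{-4}$, $B\ge40\Lambda$, and this minimum is at least $16\Lambda^{3/2}$. A tracking bound for contractive primal-dual controllers with discrete DERs follows from the first result.

## I. Introduction

This paper concerns the last step of real-time optimization in distribution grids. Setpoints are computed on convexified operating regions, and they must be turned into commands that air conditioners, heaters, and vehicle chargers can execute. In the framework of Bernstein and Dall'Anese [1], a primal-dual method driven by grid measurements produces the setpoints, and each discrete device rounds its own setpoint by error diffusion [2]. Customers need the accumulated energy error to stay small. The network needs the instantaneous power error to stay small. Three obstacles stand in the way of achieving both.

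*c1) Local rounding errors add up.* Error diffusion keeps each accumulated error within half a power step [2]. However, $N$ identical loads asked for half power can switch in unison, giving a network error of $N/2$. Independent random rounding, as in [3], leaves an error of order $\sqrt N$.

*c2) Coordination shifts the burden to individual devices.* At a single instant, the Shapley–Folkman lemma [4] gives a total error independent of $N$. If the total is matched exactly at every step, any deterministic rule can be forced into an accumulated error of order $N$ [5]–[7].

*c3) Randomized remedies assume an open loop.* Online discrepancy algorithms achieve errors that are logarithmic in the horizon, or smaller [8]–[11]. Their guarantees require inputs fixed in advance. A feedback controller measures the effect of the commands and reacts to it.

We observe that a grid controller sees the fleet through few sensors, and that a sensor can reveal a random choice only while that choice affects the commands. The proposed dispatcher sorts devices into levels by accumulated error and gives each level its own source of randomness. Whenever a source above the lowest level is used, the dispatcher also spends a small power budget on reducing errors at that level or higher. The information revealed about a level is then paid for by these corrections, however long the loop runs.

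Bounded accumulated error for a single device was established in [2], [12]. Randomized control of load populations was developed in [3], [13], and tracking with randomly responding assets was analyzed in [14]. For coordinated rounding, tight bounds against fully adaptive inputs appear in [6], [7]. For inputs fixed in advance, Kulkarni, Reis, and Rothvoss [9] obtained subgaussian prefix sums, Aden-Ali [10] gave an efficient algorithm, and Lei [11] obtained the optimal order when two devices are rounded per step. Adaptive inputs are allowed in [15] if each is drawn from a smooth distribution. We make no distributional assumption.

Several tools are borrowed. Rounding one binary digit at a time comes from [16] and was used online in [5], [17]. Elimination of fractional variables comes from [18], and it was organized on a binary tree in [19]. Pairwise ledgers and the activation of devices with equal errors appear in [5], [6]. Union bounds over short transcripts are standard in adaptive data analysis [20], and the principle that only active computation leaks is from [21]. A direct transcript bound would pay for all $RT$ bits seen in $T$ steps. The new ingredient is the level structure that removes this dependence on $T$.

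The contributions are the following.

*i)* We give a reduction from open-loop rounding to rounding under finite-rate feedback, with bounds independent of the horizon (Theorem 1). For heterogeneous multi-phase fleets, both errors depend only polylogarithmically on $N$ (Corollary 1).

*ii)* For fleets with a bounded number of device classes, we treat unrestricted feedback (Theorem 2).

*iii)* We prove a converse for all dispatchers (Theorem 3). For identical on/off loads it determines the optimal trade-off up to constants, in the range stated in the abstract (Theorem 4).

*iv)* We bound the effect of discrete devices on the tracking error of a contractive primal-dual controller (Corollary 2).

## II. Preliminaries and System Model

*Notation:* Vectors are in boldface, $[N]:=\{1,\dots,N\}$, and $u_+:=\max\{u,0\}$. An *interval* is a set of consecutive indices in $[N]$. The superscript $(k)$ refers to step $k\ge1$ and is dropped when no confusion arises.

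### A. DER Model

There are $N\ge2$ discrete devices, each with a scalar setpoint. At step $k$, device $j$ has a finite set of implementable values, and the controller chooses $x_j^{(k)}$ in its convex hull.

Let $\underline x_j\le x_j\le\overline x_j$ be the nearest implementable values on either side, and let $g_j:=\overline x_j-\underline x_j$. The device is *free* if $\underline x_j<x_j<\overline x_j$. Otherwise all three values coincide, as happens for a *locked* device, whose implementable set is a singleton. The largest possible gap $\Delta$ is taken as the unit of power, so $g_j\le1$.

A vector $\mathbf a_j^{(k)}\in\mathbb R^d$ with $\|\mathbf a_j^{(k)}\|_\infty\le1$ gives the injections per unit of setpoint. Real and reactive powers on the three wye and three delta connections require $d\le12$. The *request* at step $k$ is the list $(x_j,\underline x_j,\overline x_j,\mathbf a_j)_{j\in[N]}$.

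A *dispatcher* is a causal, possibly randomized, rule that maps requests to commands $y_j^{(k)}\in\{\underline x_j,\overline x_j\}$. The *accumulated error* is

$$\epsilon_j^{(k)}:=\sum_{i=1}^k\big(x_j^{(i)}-y_j^{(i)}\big).$$

The fleet has $K$ *classes* if $[N]$ has a fixed partition into $K$ sets such that, at each step, the devices of one set share $\mathbf a_j$ and its free devices share $g_j$. *Identical on/off loads* have $d=1$, $\mathbf a_j=1$, and implementable set $\{0,1\}$ unless locked. They form one class.

### B. Network Model

Number the devices node by node, in depth-first order if the feeder is radial. The devices at a node then form an interval. On a radial feeder, so do the devices downstream of a line. The *network error* is

$$\nu^{(k)}:=\|\mathbf x^{(k)}-\mathbf y^{(k)}\|_{\rm net},\qquad \|\mathbf u\|_{\rm net}:=\max_{I\text{ interval}}\Big\|\sum_{j\in I}\mathbf a_j u_j\Big\|_\infty .$$

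It bounds the rounding error in every nodal injection and every downstream total. No impedances enter its definition, and $\|\mathbf u\|_{\rm net}\le\|\mathbf u\|_1$.

### C. Feedback Model

Let $\omega$ collect all exogenous quantities, such as loads, weather, and sensor noise. It is independent of the dispatcher's randomness. In an *unrestricted loop*, each request is a function of $\omega$ and all past commands. A *$(\tau,R)$-loop*, for integers $\tau\ge1$ and $R\ge0$, satisfies the following.

**Assumption 1.** There are readings $m^{(k)}\in\{0,1\}^R$ such that:

**A1.i** the request at step $k$ is a function of $\omega,m^{(1)},\dots,m^{(k-1)}$;

**A1.ii** $m^{(k)}$ is a function of $\omega,m^{(1)},\dots,m^{(k-1)}$ and of the commands $\mathbf y^{(i)}$ with $k-\tau<i\le k$. □

These functions may be arbitrary measurable maps that vary with $k$. The dispatcher knows only $\tau$ and $R$. For example, a static AC power flow observed by $M$ twelve-bit sensors gives $\tau=1$ and $R=12M$, whatever memory the controller has. Every path from the commands back to the requests must be counted in $R$, including a device's measurement of its own output.

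A dispatcher *achieves $(E,B,\delta)$* in a loop if $|\epsilon_j^{(k)}|\le E$ for all $j$ and $k$ with probability one, and

$$\frac1T\sum_{k=1}^T\Pr\{\nu^{(k)}>B\}\le\delta\qquad\text{for every }T\ge1 .$$

In particular, the network error is then at most $B$ throughout the first $T$ steps with probability at least $1-\delta T$.

## III. Dispatch under Feedback

### A. Open-Loop Rounders

The building block is a randomized online procedure. A *call* gives it a set of free devices, their request data, and a distinct *label* for each of them. Labels come from a countable set and may recur in later calls. The procedure returns commands for these devices. Its randomness is drawn in advance and is called its *seed*.

The procedure is a *$(\beta,\kappa)$-rounder*, with $\kappa\ge1$, if it has two properties.

**(P1)** For all inputs and seeds, the error $\mathbf x-\mathbf y$ of each call, extended by zeros, satisfies $\|\mathbf x-\mathbf y\|_{\rm net}\le\beta$.

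**(P2)** Consider a finite sequence of calls, fixed in advance, that uses $n$ labels. Let $W_v$ be the sum of $x_j-y_j$ over all occurrences of label $v$. Then

$$\mathbb E\exp\big(\|\mathbf W\|_2^2/\kappa^2\big)\le2^n .$$

**Proposition 1.** Let $h:=\lceil\log_2N\rceil$.

(i) A fleet with $K$ classes has a rounder with $\beta=2K+1$ and $\kappa^2=48$.

(ii) Every fleet has a rounder with $\beta=2dh$ and $\kappa^2=24(d+1)(dh+1)$. □

Both rounders are constructed in Appendix B.

### B. Real-Time Algorithm

Fix a $(\beta,\kappa)$-rounder, a correction budget $b\ge1$, and $\delta\in(0,1)$. Set

$$L:=\Big\lceil\log_2\frac{6\kappa N}{\delta}\Big\rceil,\qquad \eta:=\frac{\kappa^2\tau R}{b},\qquad \theta:=20\big(\eta+\kappa\sqrt L\big).\tag{1}$$

The dispatcher uses $L$ copies of the rounder with independent seeds, numbered $0,\dots,L-1$. Device $j$ has an integer *counter* $c_j$ and real *accounts* $s_{j,0},\dots,s_{j,L}$, all initially zero. Its *level* is $|c_j|$.

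A *visit* is a maximal period during which the counter of a device is constant. The label of device $j$ is the pair formed by $j$ and its number of completed visits. Labels and visits can thus be identified.

---

**Real-time dispatch algorithm**

At each step $k$, devices that are not free receive $y_j=x_j$. The rest are handled as follows.

**[S1]** List the free devices of positive level by decreasing level, breaking ties by index. Go down the list. *Correct* a device if its level is $L$, or if the total amount corrected so far in this step is less than $b$. A correction sets

$$y_j=\overline x_j\ \text{ if }c_j>0,\qquad y_j=\underline x_j\ \text{ if }c_j<0,$$

and its *amount* is $|x_j-y_j|$.

**[S2]** For each $\ell<L$, call rounder $\ell$ on the uncorrected free devices of level $\ell$, if there are any.

**[S3]** Issue the commands. For each device $j$, add $x_j-y_j$ to the account $s_{j,|c_j|}$.

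**[S4]** If this account now has magnitude at least $\theta$, let $\chi$ be its sign. Subtract $\chi\theta$ from the account, and then add $\chi$ to $c_j$. This closes one visit and opens another.

---

A few features deserve comment.

1. The algorithm uses neither the readings nor a model of the controller.
2. For fixed $d$ and the rounders of Proposition 1, step $k$ takes $O(N\log(Nk))$ operations on real numbers.
3. The algorithm runs at an aggregator that collects the requests. It therefore needs more communication than the broadcast scheme of [1].

### C. Pre-Rounding for Unrestricted Feedback

If all commands are observed, we reduce the number of random decisions instead. Suppose that the fleet has $K$ classes, and fix an integer $D\ge1$. Split each class, in index order, into groups of $D$ devices, the last of which may be smaller. Each pair $i<j$ within a group has a *ledger*, initially zero. The following step precedes [S1].

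**[S0]** Scan the free devices of each group in index order, carrying at most one free device. If none is carried, pick up the next one. If $i$ is carried and $j$ is next, replace $(x_i,x_j)$ by $(x_i-t,x_j+t)$. Among the values of $t$ that keep both setpoints between their neighboring implementable values, take the largest if the ledger of $(i,j)$ is nonpositive, and the smallest otherwise. Add $t$ to the ledger. Carry whichever of the two devices is still free, if any.

The modified setpoints $\mathbf x'$ are passed to [S1]–[S4], which use $\tau=1$ and $R=\lfloor N/D\rfloor+K$ in (1).

## IV. Performance Analysis

We begin with finite-rate feedback. All proofs are in the Appendix.

**Theorem 1.** In every $(\tau,R)$-loop, the algorithm [S1]–[S4] achieves $(E,B,\delta)$ with

$$E=(L+1)(\theta+1),\qquad B=b+1+L\beta .$$

Moreover, $\sum_{k\le T}\mathbb E(\nu^{(k)}-B)_+\le\delta T$ for every $T$. □

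Take $b=\tau R+1$ and the rounder of Proposition 1(ii). For fixed $d$, each of $L$, $\beta$, and $\theta$ is then $O(\log(N/\delta))$, which gives the following.

**Corollary 1.** For any fleet with fixed $d$, one dispatcher achieves $(E,B,\delta)$ in all $(\tau,R)$-loops, with

$$E=O\big(\log^2(N/\delta)\big),\qquad B=\tau R+O\big(\log^2(N/\delta)\big).\qquad\square$$

The next result does not use Assumption 1. It therefore also covers device-level measurements and locks triggered by past commands.

**Theorem 2.** Let the fleet have $K$ classes. Use the rounder of Proposition 1(i), a budget $b\ge K$, and $D=\lceil\sqrt{NL/b}\,\rceil$. In every unrestricted loop, the algorithm [S0]–[S4] achieves $(E,B,\delta)$ with

$$E=O\big(\sqrt{NL/b}+L^{3/2}\big),\qquad B=b+(2K+1)(L+1).$$

The implied constant is absolute. □

The converse uses only the error in the total power.

**Theorem 3.** Consider identical on/off loads, and a positive integer $q$ with $(4E+1)q\le N$.

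(i) Let $q\le\tau R$ and $\pi:=\lceil q/R\rceil$. There is a $(\tau,R)$-loop in which every dispatcher that keeps all $|\epsilon_j^{(k)}|\le E$ satisfies, with probability one,

$$\liminf_{T\to\infty}\frac{\#\{k\le T:\nu^{(k)}>B\}}{T}\ge\frac{2B}{\pi q}\,e^{-18EB/q}\qquad\text{for }0<B\le q/8,\tag{2}$$

$$\liminf_{T\to\infty}\frac1T\sum_{k\le T}\nu^{(k)}\ge\frac{q}{8\pi E}.\tag{3}$$

(ii) Suppose that a deterministic dispatcher keeps all $|\epsilon_j^{(k)}|\le E$ on every request sequence. Then (2) and (3) hold with $\pi=1$ on some sequence fixed in advance. □

Part (ii) shows that Corollary 1 requires randomization. A deterministic rule with $4E+1\le N$ has a worst-case mean network error of order at least $N/E^2$, even without feedback.

For identical on/off loads, let $E^\star$ be the infimum of all $E$ such that some dispatcher achieves $(E,B,\delta)$ in every $(\tau,R)$-loop. The preceding theorems determine it.

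**Theorem 4.** Let $0<\delta\le N^{-4}$, $\Lambda:=\ln(1/\delta)$, and $B\ge40\Lambda$. Define

$$F:=\min\Big\{\frac{\tau R\,\Lambda}{B},\ \sqrt{\frac{N\Lambda}{B}}\Big\}.$$

If $F\ge16\Lambda^{3/2}$, then $F/72\le E^\star\le CF$, where $C$ is an absolute constant. □

Within this range there are two regimes. When $\tau R\le\sqrt{NB/\Lambda}$, the product $E^\star B$ has order $\tau R\ln(1/\delta)$, so the cost of discreteness is set by the feedback rate. Beyond that threshold, further feedback does no more harm and the fleet size takes over. The statement concerns the worst loop, and a particular controller may be more benign.

We finally return to the primal-dual controller. Let $\mathbf z^{(k)}$ collect the relaxed setpoints of all DERs and the dual variables. Following the analysis in [1], write the update as

$$\mathbf z^{(k+1)}=\mathrm{proj}_{\mathcal Z^{(k)}}\big\{\mathbf z^{(k)}-\alpha\big(\boldsymbol\Phi^{(k)}(\mathbf z^{(k)})+\boldsymbol\xi^{(k)}\big)\big\}.\tag{4}$$

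Here $\alpha>0$ is the step size, $\mathcal Z^{(k)}$ is nonempty, closed, and convex, and $\boldsymbol\Phi^{(k)}$ is the saddle-point map of the regularized Lagrangian. The vector $\boldsymbol\xi^{(k)}$ is the difference between the measured and modeled gradients. Let $\mathbf z^{(k,\star)}$ be the saddle point at step $k$.

We depart from [1] in one respect. A discrete device takes its gradient step from its stored relaxed setpoint, and not from its measured output. Its command then reaches the controller only through the network sensors.

**Assumption 2.** There are constants $r>0$, $L_\Phi$, $\sigma$, $e$, and $\Gamma$ such that, for all $k$:

**A2.i** $\boldsymbol\Phi^{(k)}$ is $r$-strongly monotone and $L_\Phi$-Lipschitz on a set containing the iterates and the saddle points;

**A2.ii** $\|\mathbf z^{(k+1,\star)}-\mathbf z^{(k,\star)}\|_2\le\sigma$;

**A2.iii** $\|\boldsymbol\xi^{(k)}\|_2\le e+\Gamma\Delta\,\nu^{(k)}$. □

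In A2.iii, $e$ bounds the sensor and linearization errors, which are also present without rounding. The second term is valid whenever the monitored AC quantities are Lipschitz functions of the nodal injections on the operating region, because each nodal injection changes by at most $\Delta\nu^{(k)}$.

**Corollary 2.** Suppose that (4) is run with [S1]–[S4] under Assumptions 1 and 2, with finite expected initial error. If $\gamma:=(1-2\alpha r+\alpha^2L_\Phi^2)^{1/2}<1$, then

$$\limsup_{T\to\infty}\frac1T\sum_{k\le T}\mathbb E\|\mathbf z^{(k)}-\mathbf z^{(k,\star)}\|_2\le\frac{\sigma+\alpha e+\alpha\Gamma\Delta(B+\delta)}{1-\gamma},$$

and all accumulated errors are at most $E$, with $E$ and $B$ as in Theorem 1. □

Consider a fixed network and fixed $\delta$, with a given capacity divided among $N$ devices, so that $\Delta=O(1/N)$. The rounding disturbance $\Gamma\Delta(B+\delta)$ is then $O((\tau R+\log^2N)/N)$. The corresponding power error has order $1/\sqrt N$ for independent rounding, and it need not vanish for error diffusion.

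## V. Concluding Remarks

Under finite-rate feedback, discrete DERs can be dispatched indefinitely with energy and network errors that depend only polylogarithmically on the fleet size. For identical on/off loads, the worst-case trade-off among the two errors, the violation frequency, and the feedback rate was determined up to constants in the range of Theorem 4.

The results are analytical. The constants have not been optimized, no numerical experiments are reported, and the switching frequency is not constrained. It remains open to find the exact order when $F<16\Lambda^{3/2}$ or $B<40\Lambda$, and to remove the additional logarithmic factors for heterogeneous fleets.

## Appendix

### A. Online Signing

The following result is due to Aden-Ali [10, Theorem 1]. We include a short version of his argument.

**Lemma 1.** There is a randomized online rule that assigns signs $\chi_t\in\{\pm1\}$ to finitely supported vectors $\mathbf v_t$ with $\|\mathbf v_t\|_2\le1$, such that for every fixed finite sequence and every $\mathbf u$,

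$$\mathbb E\exp\Big\langle\mathbf u,\sum_t\chi_t\mathbf v_t\Big\rangle\le\exp\big(9\|\mathbf u\|_2^2/2\big).$$

*Proof.* Start with three standard Gaussian vectors $\mathbf G_1,\mathbf G_2,\mathbf G_3$ whose sum is zero. To obtain them, project an independent planar standard Gaussian, for each coordinate, onto three unit vectors at mutual angles of $120^\circ$. A coordinate needs to be sampled only when it is first used.

On receiving $\mathbf v$, move $\mathbf G_i$ by $\pm\mathbf v$ with probabilities

$$p_i^\pm=\tfrac13\min\big\{1,\exp(\mp\langle\mathbf G_i,\mathbf v\rangle-\|\mathbf v\|_2^2/2)\big\},$$

and otherwise leave it in place. This Metropolis step preserves the standard Gaussian law. The two exponentials sum to at least $2e^{-1/2}>1$, so $p_i^++p_i^-\ge1/3$. Hence $(p_i^+,p_i^-)$ lies in the triangle with vertices $(\frac13,0)$, $(0,\frac13)$, and $(\frac13,\frac13)$.

We couple the three moves so that their sum is $\pm\mathbf v$. By taking mixtures, it suffices to treat laws at the vertices. Suppose that $n$ of the three laws equal $(\frac13,\frac13)$. With probability $n/6$, move all three vectors, using both signs. For $n=1,2$, use any one such sign pattern allowed by the laws. For $n=3$, use such a pattern and its negative with probability $1/4$ each. No marginal probability is exceeded. The unused marginal probabilities of moving sum to $(3+n)/3-n/2=1-n/6$, and we assign them to outcomes in which exactly one vector moves.

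The sum of the moves defines $\chi_t$. Thus $\sum_t\chi_t\mathbf v_t=\mathbf G_1+\mathbf G_2+\mathbf G_3$, with each $\mathbf G_i$ standard Gaussian. Hölder's inequality gives the bound. ∎

### B. Proof of Proposition 1

*Common structure.* Both rounders modify the setpoints through small truncations and through *stages*, which have a fixed total order. Each call runs finitely many stages in that order. Stage $s$ lists vectors of Euclidean norm at most $\rho_s$, with coordinates indexed by labels, and adds each to the setpoints with a sign. The listed vectors depend only on the current input and on signs from earlier stages of the same call.

Each stage has its own independent copy of the rule in Lemma 1. The copy is applied to the vectors divided by $\rho_s$, and it keeps its state between calls. The Euclidean norms of all truncations, over all calls, will sum to at most one.

We claim that (P2) holds with $\kappa^2=8V$ whenever $V:=9\sum_s\rho_s^2\ge1$. Fix the calls, which involve finitely many stages, and assume $n\ge1$. Given the seeds of the earlier stages, the entire input sequence of stage $s$ is fixed. Let $\mathbf Z$ be the sum of all signed vectors. Applying Lemma 1 conditionally, from the last stage to the first, gives

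$$\mathbb E\exp\langle\mathbf u,\mathbf Z\rangle\le\exp(V\|\mathbf u\|_2^2/2).$$

Averaging over $\mathbf u\sim\mathcal N(\mathbf 0,\mathbf I_n/(2V))$ yields $\mathbb E\exp(\|\mathbf Z\|_2^2/(4V))\le2^{n/2}$. Since $\|\mathbf W\|_2^2\le2\|\mathbf Z\|_2^2+2$,

$$\mathbb E\exp\big(\|\mathbf W\|_2^2/(8V)\big)\le2^{n/2}e^{1/4}\le2^n .$$

This proves the claim. Below, the $t$-th call uses $H_t:=\lceil\log_2(2(d+1)Nt^2)\rceil$ binary digits.

*Part (i).* Write $x_j=\underline x_j+\phi_jg_j$ and truncate each $\phi_j$ to a multiple of $2^{-H_t}$. The change in $\mathbf x$ has $\ell_1$ norm at most $1/(2t^2)$, and $\sum_t1/(2t^2)<1$.

Run stages $i=H_t,\dots,1$. At stage $i$, list in each class the devices whose $\phi_j$ is an odd multiple of $2^{-i}$. Pair them consecutively in index order, with at most one left over. Change the parameters of each pair by $\pm2^{-i}(1,-1)$, and that of a leftover device by $\pm2^{-i}$. All parameters remain in $[0,1]$ and become multiples of $2^{1-i}$, so they end in $\{0,1\}$.

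An interval meets each list in whole pairs and at most two other devices. Whole pairs cancel, so stage $i$ contributes at most $2K2^{-i}$ to the network error. Adding the truncation gives $\beta=2K+1$. With $\rho_i=\sqrt2\,2^{-i}$ we have $V=6$ and $\kappa^2=48$.

*Part (ii).* A *block of height $i$* is the intersection of $[N]$ with a set $\{u2^i+1,\dots,(u+1)2^i\}$, where $u\ge0$ is an integer. For each height $1,\dots,h$ in turn, run $d$ rounds.

In a round, consider each block of that height with more than $d$ free devices. Take its first $d+1$ free devices and choose, by a fixed rule, a nonzero $\mathbf w$ supported on them with $\sum_j\mathbf a_jw_j=\mathbf 0$. The line through their setpoints in direction $\mathbf w$ meets the box $\prod_j[\underline x_j,\overline x_j]$ in a segment of length at most $\sqrt{d+1}$. Move to an endpoint, at which at least one device stops being free. After height $h$, run one last round in which each remaining free device forms its own segment.

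To select an endpoint of a segment $[\mathbf u_0,\mathbf u_1]$, write the current point as $\mathbf u_0+\phi(\mathbf u_1-\mathbf u_0)$ and truncate $\phi$ to $H_t$ digits. For $i=H_t,\dots,1$, move by $\pm2^{-i}(\mathbf u_1-\mathbf u_0)$ if $\phi$ is an odd multiple of $2^{-i}$. The segments of a round have disjoint supports and are processed together, with one stage for each round and digit.

There are $dh+1$ rounds, so $V=3(d+1)(dh+1)$. A call has at most $N$ segments, so its truncations total at most $N\sqrt{d+1}\,2^{-H_t}\le1/(2t^2)$. This gives the stated $\kappa$.

By induction on the height, a block has at most $2d$ free devices before its own rounds and at most $d$ after them. Until its rounds end, every move preserves its sum $\sum_j\mathbf a_jx_j$. Afterwards at most $d$ of its setpoints change, each by at most one in total. The error of any block, including a singleton, is therefore at most $d$. An interval is a disjoint union of at most $2h$ blocks, so $\beta=2dh$. ∎

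### C. Proof of Theorem 1

*Step 1: deterministic bounds.* Steps [S3] and [S4] preserve the identity

$$\epsilon_j=\theta c_j+\sum_{\ell=0}^Ls_{j,\ell}.$$

Since $|x_j-y_j|<1$, an account is left in $(-1,1)$ when a visit closes. Thus each visit starts with its account in $(-1,1)$. After each step, the current account lies in $(-\theta,\theta)$ and all others lie in $(-1,1)$.

A free device of level $L$ is always corrected. Its account moves only against the sign of $c_j$, so its level never exceeds $L$. Hence $|\epsilon_j|\le\theta L+\theta+L\le E$.

Let $A^{(k)}$ be the amount corrected at level $L$ in step $k$. The total amount corrected in that step is at most $\max\{b+1,A^{(k)}\}$. By (P1),

$$\nu^{(k)}\le L\beta+\max\{b+1,A^{(k)}\}.$$

Both $(\nu^{(k)}-B)_+$ and the indicator of $\{\nu^{(k)}>B\}$ are therefore at most $A^{(k)}$. It remains to prove, for each fixed $T$, that

$$\mathbb E\sum_{k\le T}A^{(k)}\le\delta T.\tag{5}$$

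*Step 2: accounting for visits.* All quantities below refer to the first $T$ steps. For a visit $v$ of positive level, let $\chi_v$ be the sign of its counter and $P_v$ the total amount of its corrections. Let $W_v$ be the sum of $x_j-y_j$ over the steps in which a rounder handled it.

Consider its account just before the visit closes, or at time $T$ if it is still open. This account, multiplied by $\chi_v$, equals $o_v+\chi_vW_v-P_v$ with $|o_v|<1$, and it exceeds $-\theta-1$. Hence

$$P_v\le|W_v|+\theta+2.\tag{6}$$

If the visit closes with an increase of level, the same quantity is at least $\theta$, so $|W_v|\ge\theta-1$.

For $1\le\ell\le L$, let $n_\ell$ be the number of visits of level at least $\ell$ opened by the end of step $T$. Every closed visit lasts at least $\theta-1$ steps, and every visit of positive level is opened by a closing. Thus

$$n_1\le NT/(\theta-1).\tag{7}$$

Now fix $1\le\ell<L$. Call a level, visit, or rounder *high* if its level is at least $\ell$, and *low* otherwise. Let $\mathbf W$ collect the $W_v$ of the high visits.

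A visit of level at least $\ell+1$ is opened either by an increase from a high level, or by a decrease that undoes one such earlier increase. Each increase is undone at most once. Therefore

$$n_{\ell+1}\le\frac{2\|\mathbf W\|_2^2}{(\theta-1)^2}.\tag{8}$$

Call a step *active* if some high rounder is called in it. Call it *exposed* if it, or one of the preceding $\tau-1$ steps, is active. Let $X$ be the number of exposed steps.

In an active step, the corrections in [S1] stop before a high device on the list. They therefore total at least $b$, and all of them go to high devices. By (6),

$$X\le\frac\tau b\sum_{v\text{ high}}\big(|W_v|+\theta+2\big).\tag{9}$$

*Step 3: a record that determines the calls.* Condition on $\omega$ and the low seeds. Define the *record* of a run to consist of:

- the set $J$ of triples $(k,j,\chi)$ such that a high visit of device $j$ closes at step $k$ with counter increment $\chi$;
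- the string of the $X$ readings at exposed steps, in time order.

We claim that the record determines all counters, all calls, and which steps are exposed. Consider a decoder that maintains the past readings, all counters and labels, all accounts of low index, the states of the low rounders, and the commands of past inactive steps.

At step $k$, the decoder computes the request by A1.i. Step [S1] depends only on the request and the counters. The decoder therefore knows the corrections and every call in [S2], and it knows whether the step is active or exposed. It runs the low rounders and obtains the commands of all low devices. If the step is inactive, it has all commands.

If the step is exposed, the decoder takes the next reading from the string. Otherwise the last $\tau$ steps were all inactive, and it computes the reading by A1.ii.

Finally, the decoder executes [S3] and [S4] for the low devices, which involves only accounts of low index. It updates the counters and labels of the high devices from $J$. Their accounts of low index do not change in this step. This completes the induction and proves the claim.

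The decoder reads the string one symbol at a time and has consumed all of it when it stops after step $T$. Consequently, for fixed $J$, no string that occurs is a proper prefix of another. Kraft's inequality gives $\sum2^{-RX}\le1$ over these strings.

Set $p:=2^{1-L}$, and give a record the weight $w:=p^{|J|}2^{-RX}$. Each pair $(k,j)$ is either absent from $J$ or present with one of two signs. Summing over all records that occur,

$$\sum w\le(1+2p)^{NT}\le e^{2pNT}.\tag{10}$$

*Step 4: the moment bound.* A fixed record $\mathsf r$ determines $n_\ell$ and a fixed sequence of calls for each high rounder. Together these sequences use at most $n_\ell$ labels, and different rounders use different labels.

Let $\mathbf W^{\mathsf r}$ be the result of running the high rounders on these fixed sequences with their actual seeds. By (P2) and independence,

$$\mathbb E\exp\big(\|\mathbf W^{\mathsf r}\|_2^2/\kappa^2\big)\le2^{n_\ell}.$$

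On the event that the actual record is $\mathsf r$, we have $\mathbf W=\mathbf W^{\mathsf r}$. Summing over records, bounding the indicator of this event by one, and using (10), we obtain

$$\mathbb E\Big[w\,2^{-n_\ell}\exp\big(\|\mathbf W\|_2^2/\kappa^2\big)\Big]\le e^{2pNT}.$$

Apply Jensen's inequality, use $|J|\le n_\ell$ and $\ln(2/p)\le L$, and average over $\omega$ and the low seeds. This gives

$$\mathbb E\|\mathbf W\|_2^2\le\kappa^2\big(R\,\mathbb EX+L\,\mathbb En_\ell+2pNT\big).\tag{11}$$

By (9) and the inequality $\eta|W_v|\le(W_v^2+\eta^2)/2$,

$$\kappa^2RX\le\tfrac12\|\mathbf W\|_2^2+\big(\tfrac12\eta^2+\eta(\theta+2)\big)n_\ell .$$

All these variables are bounded for fixed $T$, so we may substitute into (11) and rearrange:

$$\begin{aligned}\mathbb E\|\mathbf W\|_2^2&\le\big(\eta^2+2\eta(\theta+2)+2\kappa^2L\big)\mathbb En_\ell+4\kappa^2pNT\\&\le\tfrac18\theta^2\,\mathbb En_\ell+4\kappa^2pNT .\end{aligned}\tag{12}$$

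The last line uses $\eta\le\theta/20$, $\kappa^2L\le\theta^2/400$, and $\theta\ge20$.

*Step 5: decay across levels.* Define $\mu_\ell:=(\theta+2)\mathbb En_\ell/(NT)$. We have $(\theta-1)^2\ge0.9\theta^2$, $\theta+2\le1.1\theta$, and $\theta\ge20\kappa$. Thus (8) and (12) give

$$\mu_{\ell+1}\le\tfrac12\mu_\ell+\tfrac12\kappa p\qquad(1\le\ell<L).$$

By (7), $\mu_1\le2$. Hence

$$\mu_L\le2p+\kappa p\le6\kappa2^{-L}\le\delta/N .$$

Visits of level $L$ have $W_v=0$, so (6) gives $\sum_{k\le T}A^{(k)}\le(\theta+2)n_L$. Its expectation is at most $NT\mu_L\le\delta T$, which is (5). ∎

### D. Proof of Theorem 2

Every transfer in [S0] has $|t|\le1$, and its sign opposes that of a nonzero ledger. Ledgers therefore stay in $[-1,1]$. The sum of $x_j-x_j'$ over time is a signed sum of at most $D-1$ ledgers, so its magnitude is at most $D-1$.

The scan preserves the total of each group. When it has just processed a prefix of a group, the total of that prefix is also unchanged. From then on, only the carried device of the prefix can change, by at most one. Each prefix of a class thus has error at most one, and $\|\mathbf x-\mathbf x'\|_{\rm net}\le2K$.

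Each transfer makes at least one setpoint implementable, so $\mathbf x'$ has at most one free device per group. There are at most $R=\lfloor N/D\rfloor+K$ groups.

Regard the original loop and [S0] together as a new loop with requests $\mathbf x'$. Let its reading list which free devices were rounded up, padded to $R$ bits. By induction, $\omega$ and the past readings determine all past commands and ledgers, and hence the next request. The new loop is therefore a $(1,R)$-loop, and Theorem 1 applies.

Adding the errors of the two parts gives

$$B=b+1+L(2K+1)+2K,\qquad E=D-1+(L+1)(\theta+1).$$

Finally, $R/b\le\sqrt{N/(bL)}+1$, so $\theta=O(\sqrt{N/(bL)}+\sqrt L)$. The bound on $E$ follows. ∎

### E. Proof of Theorem 3

*The loop.* Divide time into periods of $\pi$ steps. In the first step of a period, the loop selects $q$ devices with the same accumulated error and requests $x_j=1/2$ from each. All other devices are locked at zero. In the remaining steps of the period, every device is locked at zero.

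The $\pi\le\tau$ readings of the period report the $q$ commands. The loop thus satisfies Assumption 1 and knows every accumulated error at the start of the next period. Each $2\epsilon_j$ is an integer in $[-2E,2E]$, so it takes at most $4E+1$ values. The required $q$ devices exist because $(4E+1)q\le N$.

In a given period, let $u$ be the common value of $2\epsilon_j$ on the selected devices. Each of these values changes by $\pm1$. Let $S$ be the sum of the changes, and let $\nu$ be the network error in the first step. Then $|S|\le\min\{q,2\nu\}$.

*Proof of (2).* Define $\lambda>0$ by $\tanh(\lambda/2)=4B/q$. Since $4B/q\le1/2$, we have $\lambda\le9B/q$. The potential $\sum_j\cosh(2\lambda\epsilon_j)$ is bounded. Over the period it changes by

$$q(\cosh\lambda-1)\cosh(\lambda u)+S\sinh\lambda\,\sinh(\lambda u)=\sinh\lambda\,\big(4B\cosh(\lambda u)+S\sinh(\lambda u)\big).$$

If $\nu\le B$, this change is at least $2B\sinh\lambda$. In all cases it is at least $-\frac q2e^{2\lambda E}\sinh\lambda$. Since the potential is bounded, the lower limit of the fraction of periods with $\nu>B$ is at least

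$$\frac{2B}{2B+\frac q2e^{2\lambda E}}\ge\frac{2B}{q}\,e^{-18EB/q}.$$

Dividing by $\pi$ proves (2).

*Proof of (3).* The bounded potential $\sum_j(2\epsilon_j)^2$ changes by $q+2uS\ge q-8E\nu$ in each period. Averaging over periods proves (3).

*Part (ii).* A deterministic dispatcher can be simulated. The same construction can then be carried out in advance, with $\pi=1$ and no readings. ∎

### F. Proof of Theorem 4

*Upper bound.* Here $K=1$, $\beta=3$, and $\kappa^2=48$. Since $\Lambda\ge4\ln N\ge4\ln2$, equation (1) gives $L\le5\Lambda$. Take $b=B/2$. The network bounds of Theorems 1 and 2 are both at most $B/2+3+15\Lambda\le B$.

The two theorems give accumulated errors $O(\tau R\Lambda/B+\Lambda^{3/2})$ and $O(\sqrt{N\Lambda/B}+\Lambda^{3/2})$, respectively. The smaller of these is $O(F)$ because $F\ge16\Lambda^{3/2}$.

*Lower bound.* Let $Q:=FB/\Lambda=\min\{\tau R,\sqrt{NB/\Lambda}\}$ and $q:=\lfloor Q\rfloor$. The hypothesis on $F$ gives $Q\ge16B$, so $q\ge Q/2\ge8B$. Suppose that a dispatcher achieves $(E,B,\delta)$ in every $(\tau,R)$-loop.

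If $(4E+1)q>N$, then $4E+1>N/Q\ge Q\Lambda/B=F$. Since $F\ge2$, it follows that $E\ge F/8$.

Otherwise Theorem 3(i) applies, with $\pi\le q\le N$. By (2) and Fatou's lemma,

$$\delta\ge N^{-2}e^{-18EB/q}.$$

Thus $18EB/q\ge\Lambda-2\ln N\ge\Lambda/2$, and $E\ge q\Lambda/(36B)\ge F/72$. ∎

### G. Proof of Corollary 2

We use the contraction argument of [1]. The saddle point $\mathbf z^{(k,\star)}$ is a fixed point of (4) when $\boldsymbol\xi^{(k)}=\mathbf 0$. By A2.i, the map $\mathbf z\mapsto\mathbf z-\alpha\boldsymbol\Phi^{(k)}(\mathbf z)$ is $\gamma$-Lipschitz. Projection is nonexpansive, so A2.ii and A2.iii give

$$\|\mathbf z^{(k+1)}-\mathbf z^{(k+1,\star)}\|_2\le\gamma\|\mathbf z^{(k)}-\mathbf z^{(k,\star)}\|_2+\sigma+\alpha e+\alpha\Gamma\Delta\,\nu^{(k)}.$$

Take expectations and sum over $k\le T$. Theorem 1 gives $\sum_{k\le T}\mathbb E\nu^{(k)}\le(B+\delta)T$. Rearranging, dividing by $(1-\gamma)T$, and letting $T\to\infty$ proves the claim. ∎
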